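# Minimax Detection of Motif Mechanisms under Latent Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network mechanisms create several edges at once, as a clique, a star, a path or a cycle. Communities, hubs and latent geometry produce the same patterns from independent edges. We determine when one graph can tell the two apart. For every motif $H$, and against an unknown background of bounded rank and density $\rho$, the number of generated copies needed for detection is of order $1+\min_F(n^{v_F}\rho^{e_F})^{1/2}$. The minimum runs over the subgraphs $F$ of $H$ that contain a cycle. If $H$ has no cycle and degrees grow polynomially, no test has power, even when the mechanism produces nearly all the edges. We also determine what can be learned about the weights of several mechanisms with unknown heterogeneity. In sparse graphs of growing degree, a linear function of the weights is estimable exactly when it is additive over the blocks of the motifs.

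## 1 Introduction

Network mechanisms come in two kinds. Communities, hubs and latent geometry act through attributes of the vertices, and given the attributes the edges are independent. Other mechanisms create several edges in one event: a joint paper creates a clique, a broadcast a star, and a ring of exchanges a cycle. The usual evidence for the second kind is an excess of the corresponding motif (Milo et al., 2002). The usual objection is that unobserved attributes also produce such excesses (Artzy-Randrup et al., 2004).

Papamichalis and Ruane (2026) ask which mechanisms contribute to one observed graph, how strongly, and when a fit is evidence for a generative process. Their theory treats conditionally independent edges. It gives a rate for the weights governed by the edge count $N=n^2\rho$, and a threshold $n^2\rho^3\asymp1$ for distinguishing a sum of kernels from a union. They leave motif generators open and predict that an analogue of $n^2\rho^3$ decides when these are testable. This paper finds that quantity for every motif, with the latent mechanisms unknown.

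**When a motif is evidence for a mechanism.** Suppose a mechanism generates $\theta$ copies of $H$ on average. Its *cycle information* is

$$
\mathcal I=\frac{\theta^2}{1+\Phi_H},\qquad 
\Phi_H=\min\{n^{v_F}\rho^{e_F}:\ F\subseteq H\text{ contains a cycle}\},
\tag{1}
$$

where $v_F$ and $e_F$ count vertices and edges, and $\Phi_H=\infty$ if $H$ is a forest. The mechanism is detectable when $\mathcal I\to\infty$ and undetectable when $\mathcal I\to0$. Against a known background the same statement holds with the minimum taken over all nonempty subgraphs. Unknown latent structure thus removes the evidence carried by forests, and costs only a constant factor on the rest.

There are three contributions.

- **An impossibility theorem (Theorem 1).** A vanishing amount of latent heterogeneity reproduces, in total variation, everything that a motif mechanism does through its subforests.
- **The threshold for every motif (Theorem 2).** A signed subgraph count attains (1) at every density with growing degree. It needs no eigengap and no knowledge of the background. The motif rates may be heterogeneous.
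- **The identifiable weights (Theorem 3).** When all layers are heterogeneous, a sparse graph reveals how often each 2-connected block is generated. It does not reveal how the blocks were joined at cut vertices.

**Scope of the optimality theory.** The motif is fixed, and edge probabilities are bounded by a common scale $\rho$. The threshold is sharp up to constants for bounded rank. The upper bound also covers growing rank.

**Relation to prior work.** Motif layers are those of Bollobás, Janson and Riordan (2011) and Chandrasekhar and Jackson (2025). The latter prove identification and asymptotic normality when the rates have a finite-dimensional parametrisation.

Brennan, Bresler and Nagaraj (2020) and Bresler, Guo and Polyanskiy (2023) compare graphs containing many planted cliques or triangles with Erdős–Rényi graphs. Elimelech and Huleihel (2025) study one arbitrary planted subgraph, again in a homogeneous background. For that problem at constant density, Yu, Zadik and Zhang (2024) show that counting stars is optimal among constant-degree tests. Stars are among the statistics that latent structure makes useless here.

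For triangles, Peixoto (2022) separates closure from a block model by Bayesian inference. Dano, Graham and Sbai Sassi (2026) allow arbitrary homophily but use several snapshots. Signed subgraph counts go back to Janson (1994). They were used for testing by Bubeck et al. (2016), and with a fitted degree model by Jin, Ke and Luo (2021). None of these works gives the threshold for a general motif against unknown latent structure.

Section 2 defines the model. Section 3 states the impossibility theorem. Section 4 gives the test, the threshold and the identification result, and Section 5 concludes. The proofs are in the supplement.

## 2 Motif mechanisms and latent structure

### 2.1 Networks and layers

We observe the adjacency matrix $A$ of one simple graph on $[n]$. Throughout, $\rho=\rho_n\le1/2$, $d=n\rho\to\infty$ and $N=nd$.

Graphs are identified with their edge sets, and a graph is *cyclic* if it contains a cycle. Put $N_F=n^{v_F}\rho^{e_F}$, with $N_\emptyset=1$. A forest with $c$ components has $N_F=n^cd^{e_F}$, and a cycle of length $g$ has $N_F=d^g$. We write $\operatorname{sub}(F,G)$ for the number of copies of $F$ in $G$.

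**Definition 1 (Motif layer).** An *$H$-layer* assigns a rate $q(y)\ge0$ to each copy $y$ of $H$ in the complete graph on $[n]$. Each copy fires a $\operatorname{Poisson}(q(y))$ number of times, independently. The layer is the union of the copies that fire. Its *intensity* is $\theta=\sum_yq(y)$ and its *weight* is $w=2e_H\theta/N$. It is *$\kappa$-spread* if no rate exceeds $\kappa$ times the average rate, and *uniform* if all rates are equal.

Independent layers are combined by union, that is, by the noisy-OR operator. A graph with independent edges of probabilities $P_{ij}$ is a $K_2$-layer with rates $-\log(1-P_{ij})$.

### 2.2 The testing problem

**Definition 2 (Latent class).** The class $\mathcal P_r$ consists of the symmetric matrices with zero diagonal and entries in $[0,\rho]$ that lie within Frobenius distance $\sqrt{rd}$ of a matrix of rank at most $r$.

The class contains block, degree-corrected, Chung–Lu and dot-product kernels with entries at most $\rho$. The tolerance $\sqrt{rd}$ is the usual error in estimating such a matrix.

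Fix $H$ and $\kappa\ge1$. Under both hypotheses, $\mathbb EA$ is an unknown member of $\mathcal P_r$.

- *Null:* the edges of $A$ are independent.
- *Alternative:* $A$ is the union of a graph with independent edges and an independent $\kappa$-spread $H$-layer of intensity at least $\theta$.

Let $\mathcal R(\theta)$ be the infimum, over randomised tests, of the sum of the two maximal error probabilities.

## 3 Why cycles are needed: an impossibility theorem

**Theorem 1 (Latent structure reproduces the forest part).** Fix $H$ and $a,\eta>0$. Suppose $d\ge n^a$ and $w\le1-\eta$. There are random matrices $P^0,P^1$ such that the following two graphs are within total variation distance $C\theta/\sqrt{\Phi_H}+o(1)$:

- the graph whose edges are independent given $P^0$, with those probabilities;
- the union of the corresponding graph for $P^1$ and an independent uniform $H$-layer of intensity $\theta$.

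In both cases the conditional mean of $A$ lies in $\mathcal P_1$. Off the diagonal, each $P^j$ agrees with a matrix of bounded rank and is constant up to a factor $1+O(\sqrt{\log n/d})$.

*Proof.* See Appendix A. ∎

For a forest the distance tends to zero at every weight bounded away from one. A mechanism producing 99% of the edges as stars or paths can therefore be indistinguishable from a model with independent edges.

The confounding of contagion with heterogeneity is classical for counts and point processes (Feller, 1943; Bartlett, 1964). For graphs there is a further difficulty: heterogeneity introduced to imitate one tree creates correlations along larger trees.

We control all of these with one construction. Draw a subcritical multitype random graph on order $N$ *tokens*, and send each token to a uniformly random vertex. Given the locations, the image has independent edges with rates of bounded rank. Given the token graph, it is a union of small randomly placed components, almost all of them trees. We choose two token graphs whose subtree counts differ by those of the $H$-layer.

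## 4 Testing and identification of the weights

### 4.1 The test: a signed count with a stable fit

Let $F\subseteq H$ attain $\Phi_H$. We centre the count of $F$ by an estimate of $\mathbb EA$. Cross-fitting on dyads does not make that estimate independent of the count, because one motif can have edges in both folds. We instead use an estimate whose distribution changes smoothly when motifs are added.

Let $\mathcal N$ be a maximal subset of $\mathcal P_r$ with pairwise Frobenius distances above $3\sqrt{rd}$. For a small constant $\beta>0$, draw $\widehat P$ from

$$
\pi_A(Q)\propto\exp\{-\beta\|A-Q\|_F^2/\rho\},\qquad Q\in\mathcal N,
\tag{2}
$$

and put

$$
T=\sum_{y\cong F}\ \prod_{e\in y}(A_e-\widehat P_e).
\tag{3}
$$

The law (2) is that of exponential weighting (Dalalyan and Tsybakov, 2008) and of the exponential mechanism (McSherry and Talwar, 2007). Using stability to reuse data is an idea from adaptive data analysis (Dwork et al., 2015). Here it is needed to every fixed order, with one small factor for each edge of the count.

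Let $g$ be the length of a longest cycle in $F$. Set

$$
\varepsilon=\sqrt{r/d},\qquad \sigma=\sqrt{\Phi_H}+\Phi_H\varepsilon^g,\qquad 
\tau=\log\min\{\theta/(1+\sigma),\,1/\varepsilon\}.
$$

The test rejects if $\operatorname{sub}(F,A)>\tau(1+\Phi_H)$, or if $\Phi_H\ge1$ and $T>\tau\sigma$.

### 4.2 Result one: the detection threshold

**Theorem 2 (The threshold for every motif).** Fix $H$, $\kappa\ge1$ and $\eta>0$.

(a) *(Upper bound.)* If $r$ is fixed and $\mathcal I\to\infty$, then $\mathcal R(\theta)\to0$.

(b) *(Lower bound.)* Let $w\le1-\eta$. If $H$ is a forest, assume also that $d\ge n^a$ for some fixed $a>0$. Then, for every $r\ge1$,
$$\mathcal R(\theta)\ge1-C\sqrt{\mathcal I}-o(1).$$

(c) *(Growing rank.)* If $H$ is cyclic, $r=o(d)$ and $\theta/(1+\sigma)\to\infty$, both maximal errors of the test above tend to zero. This remains true if both hypotheses also contain a fixed number of unknown $\kappa$-spread layers of forests of bounded size.

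*Proof.* See Appendix A for (b) and Appendix B for (c). Part (a) follows from (c), since $\Phi_H\le d^g$ gives $\sigma\le(1+r^{g/2})\sqrt{\Phi_H}$. ∎

By (c), the threshold is unchanged for all ranks $r=o(d)$ with $r\le d\,\Phi_H^{-1/g}$.

Against a known Erdős–Rényi background, the edge count already detects $\theta\gg\sqrt N$. Together with Lemma S1, this shows that the known-design threshold is $1+\sqrt{\min(N,\Phi_H)}$. Latent structure therefore changes the order of the threshold exactly when $\Phi_H\gg N$. In that regime the weight cannot be estimated at the edge rate $N^{-1/2}$.

### 4.3 Result two: which weights are identified

Let $\mathcal H_k$ be the connected graphs with between two and $k$ vertices. Consider the union of one layer for each $H\in\mathcal H_k$, with intensity $\theta_H$. The rates are arbitrary subject to $q_H(y)\le Nn^{-v_H}$. No rank condition is imposed.

A *block* of a graph is a maximal 2-connected subgraph or a bridge. Call $c:\mathcal H_k\to\mathbb R$ *block-additive* if $c(H)$ is always the sum of $c$ over the blocks of $H$.

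**Theorem 3 (Identification of the weights).** Let $d/\log n\to\infty$, fix $c$, and put $\psi_c=N^{-1}\sum_Hc(H)\theta_H$.

(a) If $c$ is not block-additive, no estimator of $\psi_c$ is uniformly consistent.

(b) If $c$ is block-additive, a linear combination of subgraph counts satisfies, uniformly,
$$\mathbb E|\widehat\psi_c-\psi_c|\le C\bigl(N^{-1/2}+d^{k-1}/n\bigr).$$

In particular, when $\log n\ll d\ll n^{1/(k-1)}$, block-additivity is necessary and sufficient for consistent estimation.

*Proof.* See Appendix C. ∎

Part (b) uses direct counting, as Chandrasekhar and Jackson do in their sparse regime. Part (a) shows that no other linear function of the weights is available. For example, the data cannot say how many triangles were generated singly and how many in pairs sharing a vertex.

### 4.4 Specialisation to canonical mechanisms

| Motif | Detection threshold for $\theta$ | Detectable at constant weight |
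|---|---|---|
| Star, path or other forest | none, if $d\ge n^a$ | never, if $d\ge n^a$ |
| Cycle of length $g$, with any trees attached | $d^{g/2}$ | when $d^{g-2}\ll n^2$ |
| Clique on $k\ge3$ vertices | $1+\min\{d^{3/2},\,n^{k/2}\rho^{k(k-1)/4}\}$ | always |

The last row follows from concavity of $j\mapsto\log N_{K_j}$. For $k\ge4$, the best statistic changes from the whole clique to the triangle at $\rho\asymp n^{-2/(k+2)}$.

For a general motif of constant weight, take $\rho=n^{-\alpha}$ with $0<\alpha<1$. The mechanism is detectable if $\alpha>\alpha_H$ and undetectable if $\alpha<\alpha_H$, where

$$
\alpha_H=\min_{F\subseteq H\text{ cyclic}}\frac{v_F-4}{e_F-2}.
$$

## 5 Discussion

Once low-rank latent structure is allowed, the evidence for a motif mechanism lies entirely in its cyclic subgraphs, and the one rarest in the background sets the threshold. Once the motif layers are themselves heterogeneous, a cut vertex also hides whether its two sides were generated together.

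**Limitations.** (i) We do not know how to sample (2) in polynomial time. (ii) The threshold is determined up to constants, and its dependence on a growing rank is not determined in general. (iii) Theorem 1 needs polynomial degree. (iv) Theorem 3(b) gives consistency only in the stated sparse range. (v) Heavy-tailed degrees, and mechanisms that respond sequentially to existing edges, are not treated.

**Future work.** The main remaining problems are an efficient test at the threshold, the threshold with no rank restriction, and the rates for identifiable weights in denser graphs.

# Supplementary Material

Constants may depend on the fixed motifs and on $\kappa,a,\eta$, but not on $n,\rho,\theta,r$.

## A Proofs of the lower bounds

### A.1 An algebra of signed measures

Multiply signed measures on graphs by $\delta_y\delta_{y'}=\delta_{y\cup y'}$. The product is commutative, its unit is $1=\delta_\emptyset$, and the $\ell^1$ norm $\|\cdot\|$ is submultiplicative.

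For a probability law $\mu$ and $t\ge0$, the measure $\exp\{t(\mu-1)\}$ is the law of the union of $\operatorname{Poisson}(t)$ independent draws from $\mu$. A finite sum of such terms $t(\mu-1)$ is called a *generator*. Put $x_e=\delta_{\{e\}}-1$ and $x_y=\prod_{e\in y}x_e$. Note that $x_e^2=-x_e$.

Let $\phi$ be uniform among all maps $V(F)\to[n]$. Write $\mu_F$ for the law of $\phi(F)$ with loops deleted. Put $\chi_F=\mathbb E\prod_{e\in F}x_{\phi(e)}$, where $x=0$ on loops. Define $\mu_F^*$ and $\chi_F^*$ in the same way with injective maps. Expanding $\prod(1+x_e)$ gives

$$
\mu_G-1=\sum_{\emptyset\ne F\subseteq G}\chi_F,\qquad 
\mu_G^*-1=\sum_{\emptyset\ne F\subseteq G}\chi_F^*.
\tag{S1}
$$

The uniform $H$-layer has law $\mathsf H_\theta=\exp\{\theta(\mu_H^*-1)\}$. Let $\mathsf B$ be the Erdős–Rényi law with edge probability $p=1-\exp(-\eta\rho/8)$.

**Lemma S1.**

(i) For every graph $F$, $\|\mathsf B\chi_F\|\le(Cv_F)^{e_F}N_F^{-1/2}$, where $C$ depends only on $\eta$. For fixed $F$, $\|\mathsf B\chi_F^*\|=O(N_F^{-1/2})$, and the contribution of non-injective maps to $\mathsf B\chi_F$ has norm $O((nN_F)^{-1/2})$.

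(ii) For a probability law $\nu$ and generators $\mathcal L,\mathcal L'$,
$$\|\nu(\exp\mathcal L-\exp\mathcal L')\|\le\|\nu(\mathcal L-\mathcal L')\|.$$

*Proof.* The density of $\mathsf Bx_y$ with respect to $\mathsf B$ is $\prod_{e\in y}(A_e/p-1)$. These densities are orthogonal, so

$$
\Bigl\|\mathsf B\sum_yc_yx_y\Bigr\|^2\le\sum_yc_y^2p^{-|y|}.
$$

For $\chi_F$ we have $|y|\le e_F$, $|c_y|\le(v_F/n)^{v_F}$ and $\sum|c_y|\le1$. The non-injective part has $\sum|c_y|\le v_F^2/n$. The same calculation applies to $\chi_F^*$. This proves (i).

For (ii), use

$$
\exp\mathcal L-\exp\mathcal L'=\int_0^1(\mathcal L-\mathcal L')\exp\{t\mathcal L+(1-t)\mathcal L'\}\,dt.
$$

The exponential in the integrand is a probability law. ∎

Part (ii) is a continuous form of the one-at-a-time planting argument of Brennan, Bresler and Nagaraj (2020).

### A.2 Comparing unions of small trees

Assume $d\ge n^a$. Set

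$$
\ell=(a/3)\log n,\qquad L=\max\{e_H,\lceil5/a\rceil\},\qquad u=d\sqrt n.
$$

To smooth the total edge count, put

$$
\mathsf S=u^{-1}\int_0^u\exp(t\chi_{K_2})\,dt,\qquad \nu=\mathsf B\mathsf S.
$$

The law $\mathsf S$ is an Erdős–Rényi layer with a random rate of at most $2\rho/\sqrt n$. Integration gives $\|\mathsf S\chi_{K_2}\|\le2/u$.

**Lemma S2.** Let $\theta\le N$, and let $\mathcal T,\mathcal T'$ be graphs with $O(N)$ edges. Suppose every component has at most $\ell$ vertices and at most one cycle, and at most $\log n$ components are cyclic. Suppose also that every tree $F$ with at most $L$ edges satisfies

$$
|\theta\operatorname{sub}(F,H)+\operatorname{sub}(F,\mathcal T)-\operatorname{sub}(F,\mathcal T')|\le\sqrt N\log n.
\tag{S2}
$$

Then $\|\nu\mathsf H_\theta\mu_{\mathcal T}-\nu\mu_{\mathcal T'}\|\le C\theta/\sqrt{\Phi_H}+o(1)$, uniformly over such graphs.

*Proof.* The law $\mu_{\mathcal T}$ is the product of $\mu_D$ over the components $D$ of $\mathcal T$. A component has at most $\ell^j$ subgraphs with $j$ edges.

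*Step 1: cyclic components.* Every subgraph $F$ of a component has $v_F\ge e_F$, so $N_F\ge d^{e_F}$. By (S1) and Lemma S1,

$$
\|\nu(\mu_D-1)\|\le\sum_{j\ge1}(C\ell^2/\sqrt d)^j.
$$

Deleting all cyclic components therefore costs $o(1)$. It changes the counts in (S2) by at most a power of $\log n$.

*Step 2: Poissonisation.* For a tree component $D$,

$$
\|\nu(\mu_D-1)\|\le\frac{2\ell}{u}+\sum_{j\ge2}\frac{(C\ell^2)^j}{\sqrt{nd^j}}\le\frac{C\ell^4}{u}.
$$

Let $m_D$ and $m_D'$ count the components of type $D$ in the two graphs. Replacing $\mu_D^{m_D}$ by $\exp\{m_D(\mu_D-1)\}$ adds or removes at most $\sqrt{m_D}$ components in expectation. There are at most $4^\ell\le\sqrt d$ types, so $\sum_D\sqrt{m_D}=O(d^{1/4}\sqrt N)$. Doing this for all types in both graphs costs $O(\ell^4d^{-1/4})=o(1)$.

*Step 3: injective maps.* We claim that $\theta\|\nu(\chi_F^*-\chi_F)\|=o(1)$ for each forest $F\subseteq H$. The difference is an $O(1/n)$ multiple of $\chi_F^*$, minus the non-injective part of $\chi_F$.

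We have $\|\nu\chi_F^*\|=O(1/u)$, using $\mathsf S$ for a single edge and $N_F\ge nd^2$ otherwise. The first term thus contributes $O(n^{-1/2})$.

The non-injective part vanishes for an edge, and is an $O(1/n)$ multiple of $\chi_{K_2}$ for a two-edge path. Every other forest has $N_F\ge nd^3$, so its contribution is $O(d^{-1/2})$. This proves the claim.

*Step 4: generators.* By Lemma S1(ii), it remains to bound the norm of $\nu$ times

$$
\theta(\mu_H^*-1)+\sum_D(m_D-m_D')(\mu_D-1).
$$

Expand by (S1) and use Step 3. There are five kinds of term.

- Cyclic subgraphs of $H$ contribute at most $C\theta/\sqrt{\Phi_H}$.
- Trees with at most $L$ edges contribute $O(\sqrt N\log n/u)=o(1)$, by (S2).
- Larger trees contribute $O(N)\sum_{j>L}(C\ell^2/\sqrt d)^j=o(1)$, since $N\le n^2$ and $d^{L/2}\ge n^{5/2}$.
- Disconnected forests with $j\ge3$ edges have $N_F\ge n^2d^j$. Together they contribute $O(\ell^6/\sqrt d)$.
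- For two disjoint edges, $\|\nu\chi_{K_2}^2\|\le\|\mathsf B\chi_{K_2}\|\,\|\mathsf S\chi_{K_2}\|\le C/(N\sqrt d)$. They contribute $O(\ell^2/\sqrt d)$. ∎

### A.3 Proof of Theorem 1

*Token graphs.* Given a simple graph $G$, take $M$ tokens of each type $b\in V(G)$. Join each pair of tokens of adjacent types independently with probability $1-\exp(-s/M)$. Call the result $\mathcal T(G,M)$. For each fixed tree $F$,

$$
\mathbb E\operatorname{sub}(F,\mathcal T(G,M))=\frac{Ms^{e_F}\hom(F,G)}{\operatorname{aut}(F)}+O(1),\qquad 
\operatorname{Var}\operatorname{sub}(F,\mathcal T(G,M))=O(M).
\tag{S3}
$$

The variance bound holds because two copies sharing an edge have a connected union, and the expected count of any fixed connected graph is $O(M)$.

We use two published facts.

1. For pairwise non-isomorphic simple graphs $F_1,\dots,F_J$, there are simple graphs $G_1,\dots,G_J$ such that the matrix $(\hom(F_i,G_j))$ is nonsingular (Lovász, 2012, Chapter 5).
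2. For fixed $c<1$, the graph $G(M,c/M)$ has a bounded expected number of cycles. With probability tending to one, each component has at most one cycle and at most $(1+o(1))\log M/(c-1-\log c)$ vertices (Erdős and Rényi, 1960).

Apply the first fact to the trees with at most $L$ edges. The graph $\mathcal T(G_j,M)$ is dominated by an Erdős–Rényi graph with $c=s|V(G_j)|$. Fix $s$ so small that, for $M\asymp N$, the second fact bounds all component sizes by $\ell$. Then choose real $c_j$ such that, for all these trees $F$,

$$
\sum_jc_j\frac{s^{e_F}\hom(F,G_j)}{\operatorname{aut}(F)}=\operatorname{sub}(F,H).
\tag{S4}
$$

Let $m$ be a large fixed integer, and write $c_j=c_j^+-c_j^-$. Form the independent disjoint unions

$$
\mathcal T=\bigsqcup_j\mathcal T\bigl(G_j,\lceil(N+c_j^-\theta)/m\rceil\bigr),\qquad
\mathcal T'=\bigsqcup_j\mathcal T\bigl(G_j,\lceil(N+c_j^+\theta)/m\rceil\bigr).
$$

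By (S3), (S4) and Chebyshev's inequality, they satisfy the hypotheses of Lemma S2 at intensity $\theta/m$ with probability tending to one. Hence

$$
\|\mathsf H_{\theta/m}\,\nu\,\mathbb E\mu_{\mathcal T}-\nu\,\mathbb E\mu_{\mathcal T'}\|\le\frac{C\theta}{m\sqrt{\Phi_H}}+o(1).
\tag{S5}
$$

*Conditioning on the locations.* Place the tokens of $\mathcal T(G,M)$ uniformly on $[n]$. Let $\xi_b(i)$ count the tokens of type $b$ at vertex $i$. Given the locations, the image has independent edges with rates

$$
\frac sM\sum_{(b,b'):\,bb'\in G}\xi_b(i)\xi_{b'}(j).
$$

This matrix has bounded rank. Put $\delta=\sqrt{\log n/d}$. Chernoff's bound gives $\xi_b(i)=(M/n)(1+O(\delta))$ for all $b$ and $i$, with probability tending to one. Condition on this event, at a cost of $o(1)$.

Write $\mathsf E(\Lambda)$ for the law of independent edges with rate matrix $\Lambda$, averaged over $\Lambda$. Using (S4) for $F=K_2$, we can rewrite (S5) as

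$$
\|\mathsf H_{\theta/m}\mathsf E(\lambda+V)-\mathsf E(\lambda+w\rho/m+V')\|\le\frac{C\theta}{m\sqrt{\Phi_H}}+o(1).
\tag{S6}
$$

Here $\lambda$ is a scalar, and $\lambda\le\eta\rho/4$ once $m$ is large. The random matrices $V,V'$ have bounded rank, and each has entries of the form

$$
\rho(h_i+h_j)+O(\rho\delta^2),\qquad \max_i|h_i|=O(\delta).
\tag{S7}
$$

*Repeating the exchange.* Take independent copies $V_i,V_i'$ for $i\le m$. For $j=1,\dots,m$, multiply (S6) by

$$
\mathsf H_{(m-j)\theta/m}\ \mathsf E\Bigl(\frac{\eta\rho}2-\lambda+\frac{(j-1)w\rho}m+\sum_{i<j}V_i'+\sum_{i>j}V_i\Bigr).
$$

This is a probability law for large $n$, since $\delta\to0$. Telescoping gives

$$
\Bigl\|\mathsf H_\theta\,\mathsf E\Bigl(\frac{\eta\rho}2+\sum_iV_i\Bigr)-\mathsf E\Bigl(\frac{\eta\rho}2+w\rho+\sum_iV_i'\Bigr)\Bigr\|\le\frac{C\theta}{\sqrt{\Phi_H}}+o(1).
$$

*Membership of the class.* On both sides, the total rate on each pair is at most $(1-\eta/2+o(1))\rho$. By (S7), the conditional mean of $A_{ij}$ has the form

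$$
p_0(1+h_i')(1+h_j')+O(\rho\delta^2),\qquad p_0\le\rho,\quad h_i'=O(\delta).
$$

The remainder has Frobenius norm $O(\log n)$. The diagonal of the rank-one matrix has norm at most $(1+o(1))\sqrt{d/2}$. The mean therefore lies in $\mathcal P_1$.

Finally, replace the entries $1-\exp(-\Lambda_{ij})$ by a Taylor polynomial in $\sum V_i$ or $\sum V_i'$. A bounded degree gives entrywise error at most $n^{-3}$, which changes the laws by $o(1)$. Hadamard powers of bounded degree have bounded rank. These polynomials are $P^1$ and $P^0$. ∎

### A.4 Proof of Theorem 2(b)

Both $\mathsf B$ and $\mathsf B\mathsf H_\theta$ have means in $\mathcal P_1\subseteq\mathcal P_r$ for large $n$. Their total variation distance is at most $\theta$, which settles the case $\Phi_H\le1$.

By (S1) and Lemma S1, the distance is also at most $C\theta/\sqrt{\min(N,\Phi_H)}$. If $H$ is cyclic and $d\le n^{1/v_H}$, then $\Phi_H\le n\le N$, and this bound suffices.

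Theorem 1 covers all remaining cases. In each case, $\mathcal R(\theta)$ is at least one minus the distance between the two mixtures. ∎

## B Proof of Theorem 2(c)

Write $P=\mathbb EA$ and $\Phi=\Phi_H$. In this appendix $\theta$ denotes the actual intensity, which is zero under the null.

An *event* is a background edge or a copy of a motif in any layer. The events containing a given pair have total rate $-\log(1-P_e)\le2\rho$. Every layer therefore has intensity at most $N$.

By the spread condition, the events containing a given set $J$ of at least two pairs have total rate at most $C\rho^{|J|}u_J$, where

$$
u_J=\begin{cases}N/N_J&\text{if $J$ is a forest},\\ \theta/N_J&\text{if $J$ is cyclic and embeds in $H$},\\0&\text{otherwise}.\end{cases}
\tag{S8}
$$

In particular, this rate is $O(\rho/n)$ for two adjacent pairs and $O(\rho/n^2)$ for two disjoint pairs.

### B.1 Accuracy of the fit

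**Lemma S3.** For a sufficiently small constant $\beta$ and each fixed $j$, $\mathbb E\|\widehat P-P\|_F^j\le C_j(rd)^{j/2}$.

*Proof.* Let $V$ be symmetric with $|V_e|\le1$, and reveal one at a time whether each event fires. For an event $E$ with indicator $I_E$ and probability $p_E$, the martingale difference of $\langle A,V\rangle$ is $(I_E-p_E)\Delta_E$. Here $\Delta_E$ is predictable and $|\Delta_E|\le2\sum_{e\in E}|V_e|$. Its conditional exponential moment is at most $1+Cp_E\sum_{e\in E}V_e^2$. Thus

$$
\mathbb E\exp\langle A-P,V\rangle\le\exp(C_0\rho\|V\|_F^2).
$$

The law $\pi_A$ is proportional to

$$
W(Q)=\exp\bigl\{(\beta/\rho)\bigl(2\langle A-P,Q-P\rangle-\|Q-P\|_F^2\bigr)\bigr\}.
\tag{S9}
$$

Choose $Q_0\in\mathcal N$ within $3\sqrt{rd}$ of $P$, and take $\beta\le\min\{1/4,1/(16C_0)\}$. Cauchy–Schwarz gives

$$
\mathbb P(\widehat P=Q)\le\mathbb E\frac{W(Q)}{W(Q_0)}\le\exp\Bigl\{14\beta nr-\frac{\beta\|Q-P\|_F^2}{2\rho}\Bigr\}.
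$$

The $n\times n$ matrices of rank at most $s$ and unit Frobenius norm have a $\zeta$-net of size at most $(9/\zeta)^{(2n+1)s}$ (Candès and Plan, 2011, Lemma 3.1). The rank-$r$ approximants of the members of $\mathcal N$ are $\sqrt{rd}$-separated. Subtracting the approximant of $P$ and taking $s=2r$, we find that at most $(Ct)^{Cnr}$ members lie within $2t\sqrt{rd}$ of $P$, for $t\ge1$.

Hence the probability that $\|\widehat P-P\|_F/\sqrt{rd}$ lies in $[t,2t]$ is at most $\exp(-\beta t^2/4)$ for all $t$ above a constant. Sum over dyadic $t$. ∎

### B.2 Decoupling the fit from the count

Given $A$, draw $Q^0,\dots,Q^{2e_F}$ independently from $\pi_A$. Put

$$
R_{ij}=\sum_b|Q^b_{ij}-P_{ij}|,\qquad 
B_{ij}=\rho\varepsilon+R_{ij}+\frac1n\sum_k(R_{ik}+R_{jk})+\frac1{n^2}\sum_{k,l}R_{kl}.
$$

Then $B_{ij}\le C\rho$ and $\|B\|_F\le d\varepsilon+4\|R\|_F$. By Lemma S3,

$$
\mathbb E(\|B\|_F/d)^j\le C_j\varepsilon^j.
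\tag{S10}
$$

Write $Z_y=\prod_{e\in y}(A_e-\widehat P_e)$. Fix copies $y,y'$ of $F$, and put $\Gamma=y\cup y'$ and $S=y\cap y'$. The *trace* of an event is its intersection with $\Gamma$. Let $\mathcal J$ be the random family of traces of size at least two among the events that fire.

**Lemma S4.** For each possible value $\mathcal J_0$ of $\mathcal J$, let $\Sigma=\Gamma\setminus(S\cup\bigcup\mathcal J_0)$. Then

$$
\bigl|\mathbb E[Z_yZ_{y'}\mathbf 1\{\mathcal J=\mathcal J_0\}]\bigr|
\le C\rho^{|\Gamma|}\prod_{J\in\mathcal J_0}u_J\ \ \mathbb E\prod_{e\in\Sigma}\frac{B_e}{\rho}.
$$

*Proof.* Split the firings into independent groups:

- those that miss $\Gamma$, whose union is $A^\circ$;
- for each $e\in\Sigma$, the *bundle* $\omega_e$ of firings with trace $\{e\}$, whose union is $y_e$;
- the remainder $\omega_*$, which determines $\mathcal J$.

Write $|\omega|$ for the number of firings in a group. Condition on $A^\circ$ and $\omega_*$, with $\mathcal J=\mathcal J_0$.

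For $e\in\Sigma$, the variable $A_e$ indicates that $\omega_e$ is nonempty. By (S8), this has probability $p_e=P_e+O(\rho/n)$. For a given value $Q$ of $\widehat P$, the factors of $Z_yZ_{y'}$ outside $\Sigma$ do not depend on the bundles. Their product is bounded in absolute value by

$$
\prod_{e\in S\setminus\bigcup\mathcal J_0}(A_e+\rho).
\tag{S11}
$$

*Step 1: finite differences.* For $I\subseteq\Sigma$, let $\pi^I$ be the law (2) when only the bundles indexed by $I$ are kept. Put $\Delta_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\pi^{I'}$. Since $\pi^\Sigma=\sum_I\Delta_I$, independence of the bundles gives

$$
\Bigl|\mathbb E\Bigl[\pi^\Sigma(Q)\prod_{e\in\Sigma}(A_e-Q_e)\Bigr]\Bigr|
\le\sum_{I\subseteq\Sigma}\ \mathbb E|\Delta_I(Q)|\prod_{e\in\Sigma\setminus I}|p_e-Q_e|.
\tag{S12}
$$

*Step 2: smoothness.* Let $I_1$ consist of those $e\in I$ for which $y_e$ shares a pair with another bundle in $I$. Put $I_0=I\setminus I_1$, and fix which bundles of $I_1$ are kept.

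The bundles in $I_0$ add disjoint sets of new edges. By (S9), bundle $e$ multiplies $W(Q)$ by $\exp t_e(Q)$, where

$$
|t_e(Q)|\le\frac C\rho\sum_{f\in y_e}|Q_f-P_f|.
$$

Interpolate with the factors $\exp\{s_et_e(Q)\}$, $s\in[0,1]^{I_0}$, and call the normalised law $\pi_s$. Let $\langle\cdot\rangle_s$ average over independent $Q^1,Q^2,\ldots$ drawn from $\pi_s$. For a function $f$ of $Q^0,\dots,Q^j$,

$$
\partial_{s_e}\{\pi_s(Q^0)\langle f\rangle_s\}
=\pi_s(Q^0)\Bigl\langle f\cdot\Bigl(\sum_{b=0}^jt_e(Q^b)-(j+1)t_e(Q^{j+1})\Bigr)\Bigr\rangle_s.
$$

Each added edge changes $\log W$ by at most a constant. Hence $\pi_s\le\exp\{C(|\omega_*|+\sum_{e\in I}|\omega_e|)\}\,\pi_{A^\circ}$.

Differentiate once in each coordinate of $I_0$ and integrate over the cube. Summing over the choices for $I_1$ gives

$$
|\Delta_I(Q^0)|\le C\exp\Bigl\{C|\omega_*|+C\sum_{e\in I}|\omega_e|\Bigr\}\,\pi_{A^\circ}(Q^0)\Bigl\langle\prod_{e\in I_0}\frac1\rho\sum_{f\in y_e}R_f\Bigr\rangle_{\!\circ}.
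\tag{S13}
$$

Here the draws are from $\pi_{A^\circ}$, so they are independent of the bundles.

*Step 3: averaging the bundles.* Weighting by $\exp(C|\omega_e|)$ multiplies the Poisson rates by a constant and has a bounded normalising factor. We may therefore drop these weights and enlarge the constants in the rate bounds. For fixed $R$, those bounds give

$$
\mathbb E\,\rho^{-1}\sum_{f\in y_e}R_f\le CB_e.
$$

Next fix a candidate for $I_1$, and consider the event that each of its bundles meets another of its bundles. This event is independent of the other bundles. On it, the intersection graph has a spanning forest of stars, each with at least one leaf.

Since $y_e\cap\Gamma\subseteq\{e\}$, another bundle meets a given $y_e$ with probability at most $C|y_e|\rho/n$. A specified star with $j\ge1$ leaves therefore occurs with probability at most

$$
C\rho(\rho/n)^j\le C(\rho/\sqrt n)^{j+1}.
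$$

The whole event thus has probability at most $C(\rho\varepsilon)^{|I_1|}\le C\prod_{e\in I_1}B_e$.

Also $|p_e-Q^0_e|\le CB_e$. So (S12), summed over $Q$, is at most $C\exp(C|\omega_*|)$ times the mean of $\prod_{e\in\Sigma}B_e$ under draws from $\pi_{A^\circ}$.

*Step 4: removing the conditioning.* Multiply $\exp(C|\omega_*|)$ by (S11) and average over $\omega_*$ on the event $\mathcal J=\mathcal J_0$. Firings with different traces are independent, so the result is at most

$$
C\rho^{|S\setminus\bigcup\mathcal J_0|}\prod_{J\in\mathcal J_0}\rho^{|J|}u_J\le C\rho^{|\Gamma\setminus\Sigma|}\prod_{J\in\mathcal J_0}u_J.
$$

With probability at least $2^{-|\Gamma|}$, independently of $A^\circ$, no firing meets $\Gamma$. On that event $A=A^\circ$. Draws from $\pi_{A^\circ}$ can therefore be replaced by draws from $\pi_A$ at the cost of a factor $2^{|\Gamma|}$. ∎

### B.3 The second moment

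Call a copy $y$ *covered* if each of its edges lies in a firing that contains at least two edges of $y$. A covered copy has $Z_y\ge2^{-e_F}$. Let $T'$ be the sum of $Z_y$ over the copies that are not covered.

**Lemma S5.** Suppose $\Phi\ge1$. Under the null, $\mathbb ET^2\le C\sigma^2$. Under the alternative,

$$
\mathbb E(T')^2\le C(1+\theta/\Phi)^C(\sigma^2+\theta\sigma+\theta^2\varepsilon).
$$

*Proof.* Whether $y$ and $y'$ are covered is determined by $\mathcal J$. There are boundedly many isomorphism types of $(y,y',\mathcal J_0)$, so it suffices to sum Lemma S4 over one type.

Let $U=V(y)\cap V(y')$ and $N_\cap=n^{|U|}\rho^{|S|}$, so that $N_\Gamma=\Phi^2/N_\cap$. Let $D$ be the set of pairs in $\Gamma\setminus S$ that lie in no cyclic trace. Choose $D'\subseteq D$ of maximum degree at most two and of largest size $m$.

A forest trace satisfies $u_J\le d^{1-|J|}\le\varepsilon^{|J|}$, because $|J|\ge2$. The graph $D'\cap\Sigma$ is a disjoint union of paths and cycles. The homomorphism density in $B/\rho$ of a path or cycle with $j$ edges is at most $(\|B\|_F/d)^j$. Bound the other factors $B_e/\rho$ by a constant and apply (S10). The type contributes at most a constant times

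$$
\frac{\Phi^2}{N_\cap}\ \varepsilon^m\prod_{J\in\mathcal J_0\text{ cyclic}}\frac{\theta}{N_J}.
\tag{S14}
$$

Each $N_J$ in this product is at least $\Phi$. Below we suppress powers of $1+\theta/\Phi$.

*Case 1: $S$ is cyclic.* Then $N_\cap\ge\Phi$, and (S14) is at most $\Phi$.

In the remaining cases $S$ is a forest. Hence $N_\cap\ge d^{|U|}$. Also $N_\cap\ge n$ if $U\neq\emptyset$, and $N_\cap\ge N$ if $|U|\ge2$.

*Case 2: no cyclic trace.* Take a $g$-cycle in each of $y$ and $y'$, and delete from each its edges in $S$. At a vertex $i\in U$, let $a_i\le4$ count the deleted edge-ends. Deleting at most $(2-a_i)_+$ further edges leaves degree at most two at $i$. The total number deleted is at most

$$
\sum_{i\in U}\{a_i/2+(2-a_i)_+\}\le2|U|.
$$

Thus $m\ge2g-2|U|$. Since $d\varepsilon^2\ge1$, (S14) is at most $\Phi^2\varepsilon^{2g}\le\sigma^2$.

*Case 3: exactly one cyclic trace $J$.* If $|U|\ge2$, then (S14) is at most $\Phi\theta/N\le\Phi$.

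Otherwise put $J_1=J\cap y$ and $J_2=J\cap y'$. A cycle of $J$ lies in one of them, say $J_1$, and

$$
N_JN_\cap\ge N_{J_1}N_{J_2}\ge\Phi N_{J_2}.
$$

If $J_2$ is cyclic, (S14) is at most $\theta\le\theta\sigma$. If not, $N_{J_2}\ge d^{|J_2|}$ and $m\ge g-|J_2|$. Then (S14) is at most $\theta\Phi\varepsilon^g\le\theta\sigma$.

*Case 4: at least two cyclic traces.* Now (S14) is at most $\theta^2\varepsilon^m/N_\cap$. This is at most $\theta^2\varepsilon$ unless $U$ and $D$ are both empty.

Suppose they are. Since $y$ is not covered, some cyclic trace $J$ meets $y$ in a single edge. Its cycle lies in $y'$, so $N_J\ge N\Phi$. Then (S14) is at most $\theta^2/N\le\theta^2\varepsilon$.

Under the null only Cases 1 and 2 occur. Neither uses the restriction to uncovered copies, so they bound $\mathbb ET^2$ itself. ∎

### B.4 Size and power

The hypotheses give $\tau\to\infty$.

Under the null, partition a copy of $F$ according to the firings that produce its edges. By (S8), the copy is present with probability at most $C\rho^{e_F}$. Thus $\mathbb E\operatorname{sub}(F,A)\le C\Phi$. Markov's inequality and Lemma S5 bound the size by $C/\tau$.

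Under the alternative, select one copy of $F$ inside each copy of $H$. The total rate assigned to any one copy of $F$ is $O(N/n^3)=o(1)$. The number of distinct selected copies that fire is a sum of independent indicators with mean at least $\theta/2$. It is at least $\theta/4$ with probability $1-O(1/\theta)$. All these copies are covered.

If $\theta>4\tau(1+\Phi)$, the unsigned count therefore rejects with probability tending to one.

Otherwise, $\theta\ge\exp(\tau)$ forces $\Phi\ge1$ for large $n$, and $1+\theta/\Phi\le9\tau$. Since $\sigma/\theta$ and $\varepsilon$ are at most $\exp(-\tau)$, Lemma S5 gives

$$
\mathbb E(T')^2\le C\tau^C\exp(-\tau)\,\theta^2=o(\theta^2).
$$

Hence $T\ge2^{-e_F}\theta/8>\tau\sigma$ with probability tending to one. All bounds are uniform over the two hypotheses. ∎

## C Proof of Theorem 3

*(a)* If $c$ is not block-additive, induction on the number of blocks gives a graph $H\in\mathcal H_k$ with the following property. It is the union of connected graphs $H_1,H_2$ sharing exactly one vertex $o$, and $c(H)\ne c(H_1)+c(H_2)$.

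Use the algebra of Appendix A. Let $1+x_i$ be the law of the image of $H_1$ under a uniform map sending $o$ to $i$. Define $1+z_i$ in the same way for $H_2$. The corresponding law for $H$ is $(1+x_i)(1+z_i)$.

Let $\lambda=c_0d$ for a small constant $c_0>0$. For independent standard normal variables $\zeta,\zeta'$,

$$
\begin{aligned}
&\exp\{\lambda(x_i+z_i+x_iz_i)\}\ \mathbb E\exp\{(4\lambda+\sqrt\lambda\,\zeta)x_i+(4\lambda+\sqrt\lambda\,\zeta')z_i\}\\
&\qquad=\mathbb E\exp\{(5\lambda+\sqrt\lambda\,\zeta)(x_i+z_i)\}.
\end{aligned}
\tag{S15}
$$

Indeed, both sides equal $\exp\{5\lambda(x_i+z_i)+\lambda(x_i+z_i)^2/2\}$. This is a bivariate form of the formal Poisson–normal mixture of Kemp and Kemp (1966).

Condition on $|\zeta|,|\zeta'|\le4\sqrt\lambda$, so that all rates are nonnegative. For a probability law $\mu$ and $t<0$, we have $\|\exp\{t(\mu-1)\}\|\le\exp(2|t|)$. Moreover,

$$
\mathbb E\bigl[\exp\{4\sqrt\lambda(|\zeta|-4\sqrt\lambda)\};\ |\zeta|>4\sqrt\lambda\bigr]=\exp(-8\lambda).
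$$

The conditioning therefore changes each side of (S15) by $O(\exp(-8\lambda))$ in norm. Multiplying over $i$ gives two mixtures at distance $O(n\exp(-8\lambda))=o(1)$.

Each mixture is supported on the model of Theorem 3 if $c_0$ is small. Non-injective maps produce smaller connected motifs, of total intensity $O(d)$. Up to $o_{\mathbb P}(N)$, the layers of $(H,H_1,H_2)$ have intensities $n\lambda(1,4,4)$ on the left and $n\lambda(0,5,5)$ on the right.

Thus $\psi_c$ concentrates at two values that differ by $c_0\{c(H)-c(H_1)-c(H_2)\}\ne0$. A uniformly consistent estimator would distinguish the mixtures, which is impossible.

*(b)* Let $F\in\mathcal H_k$ be 2-connected or a single edge. Then $\operatorname{sub}(F,\cdot)$ is block-additive. The matrix $\operatorname{sub}(F,F')$ over such graphs is unitriangular when they are ordered by edge count. So every block-additive $c$ equals $\sum_Fb_F\operatorname{sub}(F,\cdot)$ for some constants $b_F$. Put

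$$
\widehat\psi_c=N^{-1}\sum_Fb_F\operatorname{sub}(F,A).
$$

Let $M_H\sim\operatorname{Poisson}(\theta_H)$ count the firings of layer $H$. Since $\operatorname{Var}M_H\le N$, it suffices to show that

$$
\mathbb E\Bigl|\operatorname{sub}(F,A)-\sum_H\operatorname{sub}(F,H)M_H\Bigr|\le Cd^k.
$$

The events containing a given graph on $v$ vertices have total rate at most $Cdn^{1-v}$. Copies of $F$ counted by more than one firing therefore contribute at most $Cn^{v_F}(dn^{1-v_F})^2\le Cd^2$.

A copy lying in no single firing splits into $m\ge2$ parts produced by distinct firings. Let the parts have $v_1,\dots,v_m$ vertices. The expected number of copies with a given such partition is at most

$$
Cd^mn^{-t},\qquad t=\sum_j(v_j-1)-v_F.
$$

Because $F$ is 2-connected, each part shares at least two vertices with the others. A vertex lying in $s\ge2$ parts contributes $s-1\ge s/2$ to $\sum_jv_j-v_F$. Hence $\sum_jv_j-v_F\ge m$, that is, $t\ge0$. Also $t\ge m-v_F$, since each $v_j\ge2$. As $d\le n$, it follows that $d^mn^{-t}\le d^{m-t}\le d^{v_F}\le d^k$. ∎
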